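# Minimax Rates for Detecting Heterogeneity in Partially Identified Treatment Effects with Smooth Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on a conditional treatment effect can vary with the covariates while the effect is constant. This paper determines when $N$ observations can show that the effect itself varies. The bounds are regression functions or treated–control contrasts of bounded variables, with known Hölder smoothness $\beta$ in $p$ covariates. We assume overlap and a covariate density bounded away from zero and infinity.

Suppose that the lower bounds of a share $\pi\le 1/16$ of the population exceed the upper bounds of another such share by $t$. For bounds of small fixed width, the least uniformly detectable $t$ has the exact order
$$\left(\frac{\log N}{N}\right)^{\beta/(2\beta+p)}\min\left\{1,\frac{\log(1/\pi)}{\log N}\right\}^{2}.$$
The same method gives the exact rate for testing a conditional moment inequality in every $L_r$ norm. When the bounds are regression functions and $\beta>p/4$, we find the rate for all smaller widths as well. It passes through infinitely many regimes on the way to point identification. All impossibility results hold in a binary-outcome model with bounded selection bias of unknown sign.

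**Keywords:** Partial identification, Treatment effect heterogeneity, Conditional moment inequalities, Minimax testing.

**JEL classification:** C12, C14, C21

## 1. Introduction

The case for targeting a program rests on its helping some people more than others. When people select into the program, the data may only bound the effect for each subgroup (Manski, 1990; Manski and Pepper, 2000). Nareklishvili (n.d.) estimates such bounds with multivariate random forests, lets the direction of selection differ across subgroups, and tests whether the bounds vary.

Variation in the bounds may reflect selection alone. The bounds establish heterogeneous effects only if no constant lies between them everywhere. We ask how large a violation of this condition must be before any method can detect it. The answer depends on the width $w$ of the bounds and on the share $\pi$ of the population involved. We work throughout with smooth bounds of known smoothness, bounded variables and a regular design, as specified in Section 4.

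Our first contribution is the exact rate for bounds of non-negligible width (Theorem 6.1). Let $\delta_N=(\log N/N)^{\beta/(2\beta+p)}$ be the rate at which the bounds can be estimated uniformly. For a fixed share, the detection rate is $\delta_N/\log^2N$. One test is optimal for all shares at once. The same construction gives the rate $\delta_N\min\{1,r/\log N\}^2$ for testing a conditional moment inequality in $L_r$ (Corollary 6.2). To our knowledge, the rate for finite $r$ had been determined only up to a power of $\log N$, by Juditsky and Nemirovski (2002) in white noise.

Our second contribution is the whole transition from point to partial identification, for $\beta>p/4$. For bounds that are regression functions, Theorem 6.3 gives one formula, exact up to constants, in $(N,\pi,w)$. Even a vanishing width can destroy the classical testing rate. For a fixed share and a constant width that vanishes at an intermediate rate, Theorem 6.4 gives the exact constant. This constant falls in infinitely many discrete steps as the width increases.

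The test estimates the integral of a squared Chebyshev polynomial of a bound. The optimal degree can be of order $\log N$, and smoothing at one resolution then leaves too much bias or too much variance. We combine all levels of a tree in a generating function and truncate its Taylor series. The resulting test can certify that some people gain even when no method can reliably point to a group with a positive average lower bound (Proposition 6.5).

## 2. Related Literature Review

### 2.1. Heterogeneity and Partial Identification

Tests of homogeneity for point identified effects include Crump et al. (2008), Chernozhukov et al. (2018), Lapenta et al. (2026) and Lu and Song (2026). Heiler (2022) and Nareklishvili (n.d.) study covariate-specific bounds.

Our null hypothesis is a system of conditional moment inequalities. Andrews and Shi (2013), Chernozhukov et al. (2013) and Lee et al. (2013) develop inference for such systems. Armstrong (2014) and Chetverikov (2018) obtain rate optimality results for supremum-type statistics, related to the multiscale tests of Dümbgen and Spokoiny (2001). The supremum-norm rate $\delta_N$ is the small-share end of our formula.

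### 2.2. Minimax Testing

The classical rate $N^{-2\beta/(4\beta+p)}$ for equality restrictions is treated by Ingster and Suslina (2003). The closest work is Juditsky and Nemirovski (2002), who show that testing positivity in $L_r$ is as hard as estimation, up to logarithms. Blanchard et al. (2018) prove a corresponding result for Gaussian orthants. Canonne et al. (2022) and Kania et al. (2025) study null hypotheses with a tolerance. Here the tolerance is pointwise, and the violation may concern any share of the population.

Several of our tools are established. Moment matching and unbiased estimation of polynomials appear in Lepski et al. (1999), Cai and Low (2011) and Han et al. (2020). The exponents $\gamma_q$ below are those of Lepski et al. (1999) for estimating even norms. Our extremal distributions are a symmetric version of the extrapolation designs of Hoel and Levine (1964). Discarding products of many fine-resolution terms is related to devices of Kerkyacharian and Picard (1996) and Robins et al. (2008). The new step in the upper bound is a truncation whose cost is only exponential in the degree, however many resolutions are used.

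## 3. Illustrative Example

Write
$$\Delta(x)=\mathbb E(Y\mid D=1,X=x)-\mathbb E(Y\mid D=0,X=x).$$
Any function $\Delta$ can arise with $Y(1)=Y(0)$, so variation in $\Delta$ proves nothing on its own. Suppose that the selection bias is at most one unit, in a direction that may depend on $x$. The effect then lies in $[\Delta(x)-1,\Delta(x)+1]$.

In one population, $\Delta(X)$ equals $-1$ or $1$ with equal probability. A zero effect is compatible with these bounds. In a second population, $\Delta(X)$ equals $-3$, $0$ or $3$ with probabilities $1/18$, $8/9$ and $1/18$. Two of its subgroups must have effects that differ by at least four units.

The two distributions have the same first three moments. If each subgroup is scattered over many small regions, the data may reveal only low moments of $\Delta(X)$. Detection then requires enough data to learn the fourth moment. Smaller violations can hide behind more moments, which produces the successive regimes of Section 6.

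## 4. Problem Formulation and the Setup

### 4.1. Treatment Effect Bounds

We have $N$ i.i.d. observations, each containing covariates $X\in[0,1]^p$, a binary treatment $D$ and outcome data. The effect $\theta(x)=\mathbb E(Y(1)-Y(0)\mid X=x)$ is known to lie in $[\theta^L(x),\theta^U(x)]$. Let $P_X$ be the law of $X$.

**Assumption 4.1 (Covariates and Overlap).** *For a known $\kappa\ge2$, the density of $X$ lies in $[1/\kappa,\kappa]$, and $P(D=d\mid X)\ge1/\kappa$ for $d=0,1$.*

Let $\mathcal H(\beta,H)$ be the Hölder ball. Its members have derivatives of all orders less than $\beta$ bounded by $H$. Those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $H$. The numbers $\beta>0$ and $H\ge2$ are known.

Let $Z$ be a known function of an observation, with $|Z|\le H$. We call $\mathbb E(Z\mid X=x)$ a *smooth score* if it lies in $\mathcal H(\beta,H)$. We call
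$$\mathbb E(Z\mid D=1,X=x)-\mathbb E(Z\mid D=0,X=x)$$
a *smooth contrast* if both terms lie in $\mathcal H(\beta,H)$.

**Assumption 4.2 (Smooth Bounds).** *Each of $\theta^L$ and $\theta^U$ is a smooth score or a smooth contrast.*

**Assumption 4.3 (Width).** *For a known $w\ge0$, we have $0\le\theta^U-\theta^L\le w$.*

Worst-case bounds with known outcome support have the form of scores. So do the bounds for experiments with known assignment probabilities and missing outcomes (Horowitz and Manski, 2000). Monotone selection in a fixed direction replaces one worst-case bound by the contrast $\Delta$. Neither the covariate density nor the propensity score of a contrast needs to be known or smooth.

Selection bias of unknown sign and size at most $w/2$ gives
$$\theta^L=\Delta-w/2,\qquad\theta^U=\Delta+w/2.\tag{4.1}$$
The *benchmark model* uses these bounds with $w\le1$. In it, $X$ is uniform, $P(D=1\mid X)=1/2$, the outcome is binary, and
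$$P(Y=1\mid D,X)=\tfrac12+(D-\tfrac12)\Delta(X),\qquad\Delta\in\mathcal H(\beta,\tfrac12).$$
Here $\Delta(X)=\mathbb E[(2D-1)(2Y-1)\mid X]$, so the bounds are both scores and contrasts. An impossibility result for the benchmark applies to every model that contains it.

**Remark 1.** The trimmed bounds of Nareklishvili (n.d.) can jump where the direction of selection changes, so they need not satisfy Assumption 4.2. They always have $\Delta(x)$ as an endpoint. If their width is at most $w/2$, then (4.1) encloses them. When $\Delta$ is a smooth contrast, our tests applied to (4.1) therefore remain valid without classifying the direction.

### 4.2. Hypotheses

For $0<\pi\le1/16$ and $t>0$, consider
$$H_0:\ \text{some constant }\vartheta\text{ satisfies }\theta^L(x)\le\vartheta\le\theta^U(x)\text{ for all }x,$$
$$H_1(\pi,t):\ P_X(\theta^L\ge\vartheta+t)\ge\pi\ \text{ and }\ P_X(\theta^U\le\vartheta)\ge\pi\ \text{ for some }\vartheta.$$
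Fix $\alpha\in(0,1)$. A test *separates* two hypotheses if its two worst-case error probabilities sum to at most $\alpha$. The *minimax separation* $t_N^*$ is the infimum of the values $t$ for which such a test exists.

For integers $q\ge1$, put
$$\gamma=\frac{\beta}{2\beta+p},\qquad\gamma_q=\frac{\beta}{2\beta+p-p/(2q)},\qquad\delta_N=\Big(\frac{\log N}{N}\Big)^{\gamma},$$
$$\lambda=\min\{\log(1/\pi),\log N\},\qquad\omega_q=\min\{1,\lambda/q\}^2,$$
$$e_q=e^{\lambda/(2q)},\qquad s_q=(qe_q^2/N)^{\gamma_q}.$$
The exponents $\gamma_q$ decrease from $2\beta/(4\beta+p)$ to $\gamma$. We write $\operatorname{osc}f=\sup f-\inf f$.

Unless stated otherwise, the positive constants $c$, $C$ and $w_0$ depend only on $(\alpha,\beta,p,\kappa,H)$. Statements hold for all $N$ above a threshold with the same dependence. The values of $c$ and $C$ may change between occurrences.

## 5. Methodology

We construct a lower confidence bound $\hat M(f)$ for $M=\sup f$, where $f$ is a smooth score or contrast. The test rejects $H_0$ when
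$$\hat M(\theta^L)+\hat M(-\theta^U)>0.\tag{5.1}$$

### 5.1. Leaf Estimates

Split the sample into three equal folds. Partition $[0,1]^p$ into $m=h^{-p}$ cubes of side $h$, called leaves. Refine each leaf dyadically $J$ times. Local polynomial fits on $B$ disjoint batches give the following estimates.

**Lemma 5.1.** *Let Assumption 4.1 hold, and let $Bm2^{Jp}\le N^{1-\epsilon_0}$ for a fixed $\epsilon_0>0$. There are random functions $\hat f_{ij}$, for $1\le i\le B$ and $0\le j\le J$, that are computable from one fold with probability $1-o(1)$ and satisfy the following.*

*(a) The restrictions of $(\hat f_{ij})_{j\le J}$ to the leaves are independent across leaves and across $i$. Their laws do not depend on $i$.*

*(b) With $f_j=\mathbb E\hat f_{ij}$,*
$$\|f_j-f\|_\infty\le C(2^{-j}h)^\beta,\qquad\operatorname{Var}\hat f_{ij}(x)\le C2^{jp}Bm/N.$$

*(c) If $f$ is a score, then $\|f_0-f\|_\infty\le C\operatorname{osc}f+1/N$.*

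*One fold also yields a pilot $\tilde f$ such that $\|\tilde f-f\|_\infty\le\delta:=C\delta_N$ with probability $1-o(1)$, where $C\ge1$. The $o(1)$ terms are uniform over the model.*

*Proof.* See Appendix 8.1. ■

### 5.2. The Chebyshev Statistic

Let $T_q$ be the Chebyshev polynomial of degree $q$. It satisfies $|T_q|\le1$ on $[-1,1]$ and $T_q(\cosh s)=\cosh(qs)$. For $|u|\ge1$, we have $|T_q(u)|\ge|u|^q$. Write
$$T_q(u)^2=4^{q-1}\prod_{i=1}^{2q}(u-\zeta_i),\qquad|\zeta_i|\le1.$$
Take a centre $v$, a scale $W>0$ and a nonrandom measure $Q$ of mass at most one. Define
$$u(x)=\frac{f_J(x)-v}{W},\qquad S(v)=\int T_q(u(x))^2\,dQ(x).$$
Then $S(v)\le1$ if $f_J$ stays within $W$ of $v$, and $S(v)$ grows rapidly with any violation.

Use $B=2q$ batches. At each $x$, form the following polynomials in $z$:
$$\hat U_i(z)=\frac1W\Big[\hat f_{i0}-v+\sum_{j=1}^Jz^j(\hat f_{ij}-\hat f_{i,j-1})\Big],\qquad\hat\Phi(z)=4^{q-1}\prod_{i=1}^{2q}\big(\hat U_i(z)-\zeta_i\big).$$
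Let $\hat P(x)$ be the sum of the coefficients of $z^0,\dots,z^{\bar k}$ in $\hat\Phi$. Set $\hat S(v)=\int\hat P\,dQ$.

**Lemma 5.2.** *For each $\epsilon\in(0,1/4]$ there are a constant $C_\epsilon$ and a choice $\bar k\le C_\epsilon q$ with the following property. Suppose that $Q$ gives each leaf mass at most $2\kappa/m$, that $|u|\le\Lambda$ holds $Q$-almost everywhere, and that $J=0$ or $h^\beta\le W$. Put $\tau^2=qm/(NW^2)$. If*
$$C_\epsilon\big(1+\tau+\sqrt\Lambda\big)\le m^{1/(4q)},\tag{5.2}$$
*then*
$$P\big(|\hat S(v)-S(v)|>\epsilon(1+S(v))\big)\le\frac{\epsilon^q}{1+S(v)}.\tag{5.3}$$
*If $Q$ is a probability measure and $0<\eta\le W$, then also*
$$\sum_{v\in\eta\mathbb Z}\frac1{1+S(v)}\le\frac{CW}{\eta}.\tag{5.4}$$

*Proof.* See Appendix 8.2. ■

The number of levels $J$ does not appear in (5.2). This is what allows a degree of order $\log N$.

### 5.3. Implementation

**Algorithm 1: A Lower Confidence Bound for $\sup f$**

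**Require:** $q,h,J,W,\epsilon$, and a known bound $b\ge\|f_J-f\|_\infty$ from Lemma 5.1(b).

1. Compute $\tilde f$ on the first fold. Put $\tilde M=\sup\tilde f$ and $E=\{\tilde f\ge\tilde M-4\delta\}$.
2. In the *narrow version* only, return $+\infty$ if $E\ne[0,1]^p$.
3. Let $Q$ be Lebesgue measure on $E$, and let $\eta=W/q^2$. Let $\Gamma$ consist of the multiples of $\eta$ within $W+b+\delta$ of $\tilde M$.
4. On the second fold, find the least $\hat v\in\Gamma$ with $\hat S(\hat v)\le2$. If there is none, put $\hat v=+\infty$.
5. Return $\hat M=\max\{\tilde M-\delta,\ \hat v+W-\eta-b\}$.

The tuning parameters are specified in Appendix 8.3.

## 6. Large Sample Properties

### 6.1. Bounds of Non-Negligible Width

**Theorem 6.1.** *Let $\beta>0$.*

*(i) Under Assumptions 4.1–4.2, a single test separates $H_0$ from $H_1(\pi,t)$ for every $\pi\le1/16$ and every $t\ge C\delta_N(\lambda/\log N)^2$.*

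*(ii) In the benchmark model with $\delta_N\le w\le w_0$, we have $t_N^*\ge c\,\delta_N(\lambda/\log N)^2$ for every $\pi\le1/16$.*

*Proof.* See Appendices 8.3 and 8.4. ■

The theorem also determines the rates in integrated norms. Let $\|\cdot\|_r$ be the $L_r(P_X)$ norm, and consider two problems:

- **(I)** $H_0$ against $\inf_\vartheta\big\|\operatorname{dist}(\vartheta,[\theta^L,\theta^U])\big\|_r\ge t$.
- **(II)** $f\le0$ against $\|\max(f,0)\|_r\ge t$, for a smooth score or contrast $f$.

For $r=2$, the distance in (I) is the least standard deviation of $\theta(X)$ that the bounds allow. Problem (II) tests a conditional moment inequality. With $f=\theta^L$, it asks whether anyone provably gains.

**Corollary 6.2.** *Let $\beta>0$ and let Assumptions 4.1–4.2 hold. Uniformly in $1\le r\le\infty$, the minimax separation in both problems is at most*
$$C\,\delta_N\min\{1,r/\log N\}^2.$$
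*This order is exact in the benchmark model, with $\delta_N\le w\le w_0$ in (I) and with $f=\Delta$ in (II).*

*Proof.* See Appendix 8.5. ■

### 6.2. From Point to Partial Identification

Put $\bar w=\min\{w,\delta_N\}$ and define
$$\rho_N(\pi,w)=\min_{1\le q\le\log N}\ \omega_q\,(\bar w\,e_q+s_q).\tag{6.1}$$
Each term describes a test that uses moments up to order $2q$. The first part is the violation that the width can conceal from these moments. The second is the cost of estimating them.

**Theorem 6.3.** *Let $\pi\le1/16$.*

*(i) Let Assumptions 4.1–4.3 hold, with $\beta>p/4$. If both bounds are scores, then $t_N^*\le C\rho_N(\pi,w)$, uniformly in $\pi$ and $w$. If contrasts are allowed, the same holds for each fixed $\pi$, with constants that depend on $\pi$.*

*(ii) In the benchmark model, $t_N^*\ge c\rho_N(\pi,w)$ for every $\beta>0$ and $0\le w\le w_0$.*

*Proof.* See Appendices 8.3 and 8.4. ■

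For fixed $\pi$ and $w=N^{-b}$, the formula gives
$$\rho_N\asymp\begin{cases}N^{-2\beta/(4\beta+p)},&b\ge\gamma_1,\\ w,&\gamma<b<\gamma_1,\\ \delta_N/\log^2N,&b<\gamma.\end{cases}$$
For $\pi=N^{-a}$ with $0<a<1$, and $b>\gamma$, its polynomial exponent is
$$\sup_{q\ge1}\min\{b-a/(2q),\ (1-a/q)\gamma_q\}.$$
Degree $q$ is the unique maximizer when $\gamma_{q+1}<b<\gamma_q$ and $a$ is small. There are thus infinitely many polynomial regimes. For a fixed share, these regimes appear in the leading constant.

**Theorem 6.4.** *Fix $q\ge1$, $\pi\le1/16$ and $\beta>p/4$. Consider any model that contains the benchmark, satisfies Assumption 4.1, and has bounds (4.1) with $\Delta$ a smooth score or contrast. If $wN^{\gamma_q}\to\infty$ and $wN^{\gamma_{q+1}}\to0$, then*
$$\frac{t_N^*}{w}\longrightarrow\cosh\Big(\frac1q\operatorname{arccosh}\frac1{\sqrt{2\pi}}\Big)-1,$$
*where $\pi$ is the population share.*

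*Proof.* See Appendix 8.6. ■

The limit does not depend on $\alpha$. Within one regime, more data do not improve detection to first order.

### 6.3. Detection without Discovery

A common strategy first selects a subgroup, for example with a forest, and then evaluates its average bound on fresh data. This strategy cannot attain the rate of Theorem 6.1.

**Proposition 6.5.** *Fix $\pi\le1/16$ and let $t=c(N\log N)^{-\gamma}$. For all sufficiently large $N$ and every data-dependent integrable weight $\hat g\ge0$, there is a benchmark distribution with $P_X(\Delta\ge t)\ge\pi$ under which*
$$P\Big(\int\hat g\,\Delta\,dx>0\Big)\le3\pi.$$

*Proof.* See Appendix 8.7. ■

Under negative selection, $\Delta$ is the lower bound on the effect. This value of $t$ exceeds the detection rate by a factor of order $(\log N)^{2-2\gamma}$. The test of Corollary 6.2 therefore detects these gains, although no rule reliably locates them.

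## 7. Conclusion and Future Directions

For smooth bounds, the difficulty of establishing effect heterogeneity is governed by how many moments of the bounds the sample reveals. This yields the exact rate for bounds of small fixed width and for conditional moment inequalities in every $L_r$ norm. For scores with $\beta>p/4$, it yields the full transition to point identification.

The tests use the smoothness constants, and we make no claim about their numerical performance in moderate samples. Adaptation to unknown smoothness remains open. So do upper bounds for very narrow intervals when $\beta\le p/4$, or when the bounds are contrasts and the share tends to zero.

## References

Andrews, D. W. K. and Shi, X. (2013). Inference based on conditional moment inequalities. *Econometrica*, 81:609–666.

Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. *Journal of Econometrics*, 181:92–116.

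Blanchard, G., Carpentier, A., and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*, 12:3713–3735.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041.

Canonne, C. L., Jain, A., Kamath, G., and Li, J. (2022). The price of tolerance in distribution testing. *Conference on Learning Theory*.

Chernozhukov, V., Demirer, M., Duflo, E., and Fernández-Val, I. (2018). Generic machine learning inference on heterogeneous treatment effects in randomized experiments. NBER working paper.

Chernozhukov, V., Lee, S., and Rosen, A. M. (2013). Intersection bounds: Estimation and inference. *Econometrica*, 81:667–737.

Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. *Econometric Theory*, 34:186–227.

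Crump, R. K., Hotz, V. J., Imbens, G. W., and Mitnik, O. A. (2008). Nonparametric tests for treatment effect heterogeneity. *Review of Economics and Statistics*, 90:389–405.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics*, 29:124–152.

Han, Y., Jiao, J., and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields*, 177:1243–1294.

Heiler, P. (2022). Estimating heterogeneous bounds for treatment effects under sample selection and non-response. arXiv:2209.04329.

Hoel, P. G. and Levine, A. (1964). Optimal spacing and weighting in polynomial prediction. *Annals of Mathematical Statistics*, 35:1553–1560.

Horowitz, J. L. and Manski, C. F. (2000). Nonparametric analysis of randomized experiments with missing covariate and outcome data. *Journal of the American Statistical Association*, 95:77–84.

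Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30:498–527.

Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv preprint.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, 24:485–507.

Lapenta, E., Strittmatter, A., and Vergara Merino, P. (2026). A machine-learning-compatible omnibus test for treatment effect heterogeneity. arXiv:2607.06412.

Lee, S., Song, K., and Whang, Y.-J. (2013). Testing functional inequalities. *Journal of Econometrics*, 172:14–32.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

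Lu, H. and Song, X. (2026). Orthogonal integrated conditional moment tests for treatment effect heterogeneity. arXiv:2607.12622.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review*, 80:319–323.

Manski, C. F. and Pepper, J. V. (2000). Monotone instrumental variables: With an application to the returns to schooling. *Econometrica*, 68:997–1010.

Nareklishvili, M. (n.d.). Adaptive estimation of partially identified treatment effects. Working paper, University of Oslo.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2:335–421.

## 8. Appendix

### 8.1. Lemma 5.1

*Proof.* It suffices to treat one regression function. For a contrast, we work within each treatment arm and take differences.

Extend the fold to an infinite i.i.d. sequence. The successive observations in a given leaf, and arm if applicable, are i.i.d. These subsequences are independent of one another. Cut the start of each into $B$ batches of size $n=\lfloor N/(6\kappa^2Bm)\rfloor$. By Chernoff's bound, all batches lie in the original fold except with probability $2me^{-cN/m}=o(1)$. Using batch $i$ for $\hat f_{ij}$ gives (a).

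Fix a batch and a cube of level $j$. Let $\phi$ be the vector of monomials of degree less than $\beta$, in coordinates that map this cube onto $[0,1]^p$. Set $\phi=0$ outside the cube, and put
$$\hat G=\frac{2^{jp}}n\sum_l\phi(X_l)\phi(X_l)^\top.$$
By Assumption 4.1, the eigenvalues of $\mathbb E\hat G$ are bounded away from zero and infinity. Bernstein's inequality, applied entrywise, gives the same for $\hat G$ except with probability $C\exp(-cn2^{-jp})$. This probability is smaller than any power of $1/N$. Use the least squares fit on the good event, and zero otherwise.

On the good event, the fit at $x$ is a weighted sum of the $Z_l$. The weights depend only on the covariates, reproduce polynomials of degree less than $\beta$, and have absolute sum at most $C$. Taylor's theorem gives the bias bound in (b). Reproduction of constants gives (c).

Let $f^*$ be the population least squares polynomial on the cube, so that $|f^*|\le C$. On the good event, the fit minus $f^*(x)$ equals
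$$\phi(x)^\top\hat G^{-1}\frac{2^{jp}}n\sum_l\phi(X_l)\big(Z_l-f^*(X_l)\big).$$
The summands are centred, so its second moment on that event is at most $C2^{jp}/n$. The bad event contributes at most the same order. This proves (b).

For the pilot, take $J=0$, $h^\beta\asymp\delta_N$ and $B=\lceil C'\log N\rceil$. By Chebyshev's inequality, each $\hat f_{i0}(x)$ is within $C\delta_N$ of $f(x)$ with probability at least $3/4$. Their median fails to be so with probability at most $e^{-B/8}$. Take a grid of polynomially many cubes, on each of which $f$ varies by at most $\delta_N$, and use the median at each centre. A union bound finishes the proof for large $C'$. ■

### 8.2. Lemma 5.2

*Proof.* Fix $x$, and write $U(z)=\mathbb E\hat U_i(z)$. Independence of the batches gives $\mathbb E\hat\Phi(z)=T_q(U(z))^2$. Moreover $U(1)=u$. We repeatedly use
$$\max\{1,|u|\}^{2q}\le1+T_q(u)^2.\tag{8.1}$$

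*Bias.* For $1\le j\le J$, Lemma 5.1 gives $|f_j-f_{j-1}|/W\le C2^{-j\beta}$. Hence $|U(z)-u|\le C$ for all complex $|z|\le2^{\beta/2}$. On this disc,
$$|T_q(U(z))^2|\le\big(2(|u|+C)\big)^{2q}\le C^q\big(1+T_q(u)^2\big).$$
Cauchy's estimate bounds the omitted coefficients, so
$$|\mathbb E\hat P(x)-T_q(u)^2|\le C^q\,2^{-\beta\bar k/2}\big(1+T_q(u)^2\big).$$
Take $\bar k$ to be a sufficiently large multiple of $q$, depending on $\epsilon$. Integration gives $|\mathbb E\hat S-S|\le\epsilon(1+S)/2$.

*Variance.* On the circle $|z|=2^{-p}$, Minkowski's inequality gives
$$\big(\mathbb E|\hat U_i(z)-U(z)|^2\big)^{1/2}\le C\tau\sum_{j\ge0}2^{-jp}2^{jp/2}\le C\tau.$$
By independence, $\hat\Phi(z)$ has $L_2$ norm at most $(C(1+|u|+\tau))^{2q}$ there. By Cauchy's formula, its $k$th coefficient has $L_2$ norm at most $2^{pk}$ times this quantity. Sum over $k\le\bar k$, and recall that $\bar k$ is proportional to $q$. We obtain
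$$\mathbb E\hat P(x)^2\le\big(C'_\epsilon(1+|u|+\tau)\big)^{4q}\le\big(3C'_\epsilon(1+\tau+\sqrt\Lambda)\big)^{4q}\big(1+T_q(u)^2\big).$$
The last step uses $u^{4q}\le\Lambda^{2q}u^{2q}$ and (8.1).

Independence across leaves and the Cauchy–Schwarz inequality within each leaf give
$$\operatorname{Var}\hat S\le\frac{2\kappa}m\int\mathbb E\hat P^2\,dQ.$$
For $C_\epsilon$ large enough, (5.2) makes this at most $\epsilon^{q+2}(1+S)/4$. Chebyshev's inequality proves (5.3).

If $Q$ is a probability measure, (8.1) and Jensen's inequality give
$$1+S(v)\ge\max\Big\{1,\ W^{-2}\Big(v-\int f_J\,dQ\Big)^2\Big\}.$$
Summing the reciprocals over the grid proves (5.4). ■

### 8.3. Theorems 6.1 and 6.3: Upper Bounds

*Proof.* **Step 1: Properties of Algorithm 1.** Suppose that the pilot is accurate. Then $E$ contains $\{f\ge M-2\delta\}$, and $f\in[\tilde M-5\delta,\tilde M+\delta]$ on $E$. For every $v\in\Gamma$, we may therefore take
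$$\Lambda=1+(6\delta+2b)/W.$$
Let $\mathcal G$ be the event that the pilot is accurate and, unless the algorithm stops at line 2, $|\hat S-S|\le(1+S)/4$ throughout $\Gamma$. On $\mathcal G$, the inequality $S\le1$ implies $\hat S\le2$, and $\hat S\le2$ implies $S\le3$. We claim the following on $\mathcal G$.

- **Validity.** If the algorithm does not stop at line 2, and $f_J$ varies by at most $W$ on $E$, then $\hat M\le M$.
- **Accuracy.** We always have $\hat M\ge M-2\delta$. If $P_X(f\ge\vartheta)\ge\pi$ and $1/N\le\pi\le1/16$, then
$$\hat M\ge\vartheta-CW\omega_qe_q-2b.\tag{8.2}$$

For validity, put $M_J=\sup_Ef_J$, so that $|M_J-M|\le b$. The interval $[M_J-W,\,M_J-W+\eta]$ contains some $v\in\Gamma$. At this $v$, we have $|u|\le1$ on $E$, so $\hat v\le v$. Thus $\hat v+W-\eta-b\le M$. Also $\tilde M-\delta\le M$.

For accuracy, note first that $\tilde M-\delta\ge M-2\delta$. We may therefore assume that $\vartheta>M-2\delta$ and that $\hat M$ is finite. The set $\{f\ge\vartheta\}$ then lies in $E$ and has volume at least $\pi/\kappa$. Since $S(\hat v)\le3$,
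$$\frac{\vartheta-b-\hat v}W\le\cosh\Big(\frac1q\operatorname{arccosh}\sqrt{3\kappa/\pi}\Big)\le1+C\omega_qe_q.$$
Here we used $\operatorname{arccosh}\sqrt{3\kappa/\pi}\le\lambda/2+C$ and $\cosh s-1\le\min\{1,s^2\}e^s$. As $\eta\le W\omega_q$, (8.2) follows.

It remains to choose the parameters so that $P(\mathcal G)\ge1-\alpha/4$. We apply Lemma 5.2 conditionally on the pilot, with $\epsilon$ small in terms of $\alpha$. Put $q_0=\lfloor c_0\log N\rfloor$, where $c_0\le1$ is chosen small below.

**Step 2: Theorem 6.1(i).** Omit line 2. Take $q=q_0$, take $h^\beta\asymp\delta_N$ with $h^\beta\le\delta_N$, and put $W=6\delta+2\delta_N$. Let $J$ be the least level at which Lemma 5.1 permits $b=\delta_N/q^2$.

Then $Bm2^{Jp}\le N^{p/(2\beta+p)}(\log N)^C$, so Lemma 5.1 applies. Both $\tau$ and $\Lambda$ are bounded independently of $c_0$. Since $\log m\ge c\log N$, condition (5.2) holds for small $c_0$. The grid has at most $Cq^2$ points. Hence
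$$P(\mathcal G^c)\le Cq^2\epsilon^q+o(1)\le\alpha/4.$$

On $E$, the function $f_J$ varies by at most $6\delta+2b\le W$. Step 1 shows that, on $\mathcal G$ and simultaneously for all $\pi\le1/16$ and all $\vartheta$,
$$\hat M\le M,\qquad P_X(f\ge\vartheta)\ge\pi\ \Longrightarrow\ \hat M\ge\vartheta-C\delta_N(\lambda/\log N)^2.\tag{8.3}$$
For $\pi<1/N$, this uses $\hat M\ge M-2\delta$.

Apply (8.3) to $\theta^L$ and $-\theta^U$. With probability at least $1-\alpha/2$, the left side of (5.1) is nonpositive under $H_0$. With the same probability, it is at least $t-2C\delta_N(\lambda/\log N)^2$ under $H_1(\pi,t)$. This proves Theorem 6.1(i).

**Step 3: Reductions for Theorem 6.3(i).** We have $0\le\gamma_q-\gamma\le C/q$. For $q_0\le q\le\log N$, it follows that $e_q\asymp1$ and $s_q\asymp\delta_N$. All of these terms in (6.1) have order $\delta_N(\lambda/\log N)^2$.

If $w\ge\delta_N$, every term is at least $\delta_N(\lambda/\log N)^2$. Thus $\rho_N$ has that order, and Step 2 applies.

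If $\pi<1/N$, then $\lambda=\log N$ and every $\omega_q$ in (6.1) equals one. The inequality $(1-1/q)\gamma_q\le(1-1/(2q))\gamma$ gives
$$s_q\ge\big(qN^{1/(2q)}/N\big)^\gamma\ge c\delta_N.$$
Step 2 applies again. We may now assume that $w<\delta_N$ and $\pi\ge1/N$.

**Step 4: Narrow bounds.** Use the narrow version. Let $q$ minimize the term in (6.1) over $q\le q_0$, and put $A=we_q+s_q$. By Step 3, $\omega_qA\le C\rho_N$. Comparison with the term at $q_0$ gives $A\le C\delta_N$, since $\omega_q\ge\omega_{q_0}$. Also $A\ge N^{-\gamma_1}$.

Choose $h^\beta\asymp A$ with $h^\beta\le A$. Put $W=KA/e_q$ for a large constant $K$. Let $e_*=e^{1/2}$ if both bounds are scores, and $e_*=\pi^{-1/2}$ otherwise. We distinguish two cases.

- **(a)** If $e_q\le e_*$, take the least $J$ that permits $b=A/(e_qq^2)$. Then $h^\beta\le W$ for $K\ge e_*$.
- **(b)** If $e_q>e_*$, take $J=0$ and $b=CA$. This case arises only for scores, and it has $\omega_q=1$.

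In both cases $Bm2^{Jp}\le N^{2p/(4\beta+p)}(\log N)^C$. Lemma 5.1 applies because $\beta>p/4$.

Put $R=m^{1/(4q)}$. For large $N$, we have $m\ge N^{p/(4\beta+2p)}$, so a small $c_0$ ensures $R\ge6C_\epsilon$. The inequality $A\ge s_q$ gives
$$(A/e_q)^2\ge c\,q\,m^{1-1/(2q)}/N.$$
Hence $\tau\le CR/K$ and $W\ge cKN^{-1/2}$. Since $m\ge c\delta_N^{-p/\beta}$, we have $\delta_N^2\le Cm\log N/N$. Also $\log N/q\le CR^2$. Therefore
$$\delta_N/W\le C\tau\sqrt{\log N/q}\le CR^2/K.$$
Thus $\Lambda\le1+CR^2/K$, and (5.2) holds for large $K$. If the algorithm passes line 2, then $Q$ is a probability measure. Equations (5.3) and (5.4) give
$$P(\mathcal G^c)\le Cq^2\epsilon^q+o(1)\le\alpha/4.$$

Under $H_0$ and Assumption 4.3, each of $f=\theta^L$ and $f=-\theta^U$ has oscillation at most $w<\delta$. An accurate pilot then gives $E=[0,1]^p$. In case (a),
$$\operatorname{osc}f_J\le w+2b\le3A/e_q\le W.$$
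In case (b), Lemma 5.1(c) gives $\operatorname{osc}f_0\le Cw+2/N\le W$. Validity therefore holds under $H_0$.

In both cases, the loss in (8.2) is at most $C\omega_qA\le C\rho_N$. The test (5.1) separates the hypotheses for $t\ge C\rho_N$, as in Step 2. ■

### 8.4. Theorems 6.1 and 6.3: Lower Bounds

**Lemma 8.1.** *Let $q\ge1$ and $y>1$. There are symmetric probability measures $\nu_0$ on $[-1,1]$ and $\nu_1$ on $[-1,1]\cup\{\pm y\}$ whose moments agree up to order $2q+1$, with*
$$\nu_1\{y\}=\mu:=\frac1{2T_q(y)^2}.$$

*Proof.* The odd polynomial $\Omega(u)=(u^2-y^2)(u^2-1)T_q'(u)T_q(u)$ has $2q+3$ simple real roots. Lagrange interpolation gives
$$\sum_{\Omega(u)=0}\frac{g(u)}{\Omega'(u)}=0$$
for every polynomial $g$ of degree at most $2q+1$. The weights $1/\Omega'(u)$ alternate in sign. They are positive at $\pm y$ and at the zeros of $T_q$. They are negative at the points of $[-1,1]$ where $T_q^2=1$. Normalize the positive and negative parts to obtain $\nu_1$ and $\nu_0$. Taking $g=T_q^2$ gives $2\nu_1\{y\}T_q(y)^2=1$. ■

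Rescale both measures by $a>0$, and put $A=ay$. We also allow $q=0$. In that case $a=0$, the measure $\nu_0$ is concentrated at zero, and $\nu_1$ has mass $\mu$ at each of $\pm A$ and the rest at zero.

Let $M_k=\int u^k\,d(\nu_1-\nu_0)$. Only the moments $M_{2k}$ with $k>q$ can be nonzero. From $T_q(y)\le(2y)^q$, we get
$$|M_{2k}|\le a^{2k}+2\mu A^{2k}\le\mu(2A)^{2k},\qquad k>q.\tag{8.4}$$

**Lemma 8.2.** *In the benchmark model, let $\Delta=\Delta_*+\sum_ju_j\psi_j$. Suppose that $|\Delta_*|\le1/2$, that $a\le1/4$, and that the functions $\psi_j$ satisfy $|\psi_j|\le1$ and are supported in distinct leaves. Draw the $u_j$ independently, all from $\nu_0$ or all from $\nu_1$. With a Poisson$(2N)$ sample size, the chi-squared divergence of the second mixture from the first in any leaf satisfies*
$$m\chi^2\le e^{8Na^2/m}\,m\mu^2\sum_{k>q}\frac{(16NA^2/m)^{2k}}{(2k)!}.\tag{8.5}$$
*In particular, $m\chi^2\le2\xi^2$ if, for every $k>q$,*
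$$\xi_k:=\frac{8eNA^2}{km}(m\mu^2)^{1/(2k)}\le\xi\le\frac14.$$

*Proof.* Put $Z=(2D-1)(2Y-1)$. Then $D$ is independent of $(X,Z)$, and $P(Z=z\mid X)=(1+z\Delta(X))/2$.

Let $n$ be the number of observations in leaf $j$. The likelihood ratio relative to $u_j=0$ is
$$L_u=\prod_{i\le n}(1+uV_i),\qquad V_i=\frac{\psi_j(X_i)Z_i}{1+\Delta_*(X_i)Z_i}.$$
Under this reference law, $\mathbb EV_i=0$, $\sigma^2:=\mathbb EV_i^2\le4/3$ and $|V_i|\le2$.

Put $\varsigma=(1-4a^2)^{-1/2}\le1+4a^2$. Symmetry and the arithmetic–geometric mean inequality give $\int L_u\,d\nu_0\ge\varsigma^{-n}$. The Poisson generating function gives
$$\mathbb E[\varsigma^nL_uL_{u'}]=\exp\Big\{\frac{2N}m\big(\varsigma-1+\varsigma\sigma^2uu'\big)\Big\}.$$
Integrating twice against $\nu_1-\nu_0$ yields
$$\chi^2\le e^{8Na^2/m}\sum_k\frac{(4N/m)^kM_k^2}{k!}.$$
Together with (8.4), this proves (8.5).

Equation (8.4) also gives $a^2\le4A^2\mu^{1/k}$, so $8Na^2/m\le2k\xi_k$ for every $k>q$. Since $(2k)!\ge(2k/e)^{2k}$, we obtain $m\chi^2\le\sum_{k\ge1}(\xi e^\xi)^{2k}\le2\xi^2$. ■

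The leaves are independent, so a small bound on $m\chi^2$ makes the two full mixtures close in total variation. A Poisson$(2N)$ sample contains at least $N$ observations with probability $1-o(1)$. Suppose that the first prior lies in the null and the second lies in the alternative with probability $1-o(1)$. Then no test separates the hypotheses once $m\chi^2$ is small enough in terms of $\alpha$.

We also record that, if $m\ge cA^{-p/\beta}$ and $\mu\le7e^{-\lambda}$, the definitions give
$$\xi_k\le C(A/s_k)^{1/\gamma_k}.\tag{8.6}$$

*Proof of the lower bounds.* **Construction.** Fix a smooth $\psi$ with values in $[0,1]$ that is supported inside the unit cube and equals one on 95% of it. Let $\psi_j$ be its copy on leaf $j$. Fix also a smooth $g$ with $|g|\le1$ that equals $1$ for $x_1\le1/3$ and $-1$ for $x_1\ge2/3$. With $1/h$ a multiple of three, set
$$\Delta=\frac w2g+\sum_{\text{left third}}(u_j-a)\psi_j-\sum_{\text{right third}}(u_j-a)\psi_j.\tag{8.7}$$
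Choose $w_0$ small, and let $h^\beta$ be comparable to a large fixed multiple of $A$. Then $\Delta\in\mathcal H(\beta,1/2)$ and $m\asymp A^{-p/\beta}$.

If $2a\le w$, the first prior gives $|\Delta|\le w/2$, so $H_0$ holds. These distributions even arise with $Y(1)=Y(0)$.

Suppose that $\mu\ge7\pi$ and $m\mu\to\infty$. Under the second prior, with probability $1-o(1)$, each of the two thirds has at least $m\mu/6$ leaves with $u_j=A$. Then $H_1(\pi,2(A-a))$ holds.

**Small shares.** Put $n_*=N^{3p/(4(2\beta+p))}$, and suppose that $\pi\le1/n_*$. Take $q=0$, $\mu=7/n_*$ and $A=c_1\delta_N$. Then $m\mu\to\infty$. We have $m\mu^2=O(N^{-p/(4\beta+2p)})$ and $NA^2/m\le Cc_1^{1/\gamma}\log N$. Thus (8.5) gives
$$m\chi^2\le m\mu^2e^{16NA^2/m}\longrightarrow0$$
for small $c_1$. Hence $t_N^*\ge c\delta_N\ge c\rho_N$.

**Other shares.** Now $\lambda=\log(1/\pi)$, and we take $\mu=7\pi$. Let $q$ be the largest integer in $[1,\log N]$ with $\omega_q\bar we_q\ge\rho_N/2$. If there is none, take $q=0$ and $\omega_0=1$. Put
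$$A=c_1\rho_N/\omega_q.$$
The last term in (6.1) shows that $A\le Cc_1\delta_N$. In particular $m\mu\to\infty$.

If $q\ge1$, Lemma 8.1 requires $y=\cosh\big(q^{-1}\operatorname{arccosh}(14\pi)^{-1/2}\big)$. Since $\pi\le1/16$, we have $y\ge e_q/8$ and $1-1/y\ge c\omega_q$. Consequently,
$$a=A/y\le16c_1\bar w\le w/2,\qquad A-a\ge c\,c_1\rho_N$$
for small $c_1$. The inequalities $2a\le w$ and $A-a\ge c\,c_1\rho_N$ also hold when $q=0$.

For $q<k\le\log N$, the choice of $q$ gives $\omega_ks_k\ge\rho_N/2$. As $\omega_k\le\omega_q$, it follows that $A\le2c_1s_k$. For $k>\log N$, we have $s_k\ge(\log N/N)^{\gamma_k}\ge c\delta_N$, so $A\le Cc_1s_k$.

By (8.6), all $\xi_k$ with $k>q$ are uniformly small when $c_1$ is small. Lemma 8.2 gives $t_N^*\ge c\rho_N$, which is Theorem 6.3(ii). For $w\ge\delta_N$, we have $\rho_N\ge\delta_N(\lambda/\log N)^2$, which gives Theorem 6.1(ii). ■

### 8.5. Corollary 6.2

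*Proof.* On the event (8.3), and for every $s\in(0,1)$, the $(1-s)$-quantile of $\max\{f(X)-\hat M,0\}$ under $P_X$ is at most
$$C\delta_N\min\{1,\log(16/s)/\log N\}^2.$$
Since $\big(\int_0^1\log^{2r}(16/s)\,ds\big)^{1/r}\le Cr^2$,
$$\|\max\{f-\hat M,0\}\|_r\le C\delta_N\min\{1,r/\log N\}^2.\tag{8.8}$$

For (II), reject when $\hat M>0$. Equations (8.3) and (8.8) control the two errors. For (I), use (5.1). If that test does not reject, choose $\vartheta$ between $\hat M(\theta^L)$ and $-\hat M(-\theta^U)$. By (8.8), the distance in (I) is at most twice the displayed bound.

For the lower bounds, first let $r\le\log N$ and take $\pi=16^{-r}$. Then $\lambda\ge r$. Under $H_1(\pi,t)$, the distance in (I) is at least $\pi^{1/r}t/2=t/32$, so Theorem 6.1(ii) applies.

For (II), keep only the sum over the left third in (8.7), with the parameters chosen for $\bar w=\delta_N$. The first prior gives $\Delta\le0$. Under the second, $\Delta\ge c\delta_N(\lambda/\log N)^2$ on a share $\pi$, with probability $1-o(1)$. The divergence bound is unchanged.

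The case $r>\log N$ follows from monotonicity of the norms. ■

### 8.6. Theorem 6.4

*Proof.* Let $y_*>1$ solve $2\pi T_q(y_*)^2=1$. The claimed limit is $y_*-1$. In this proof, constants may depend on all fixed quantities.

**Lower bound.** Take $y<y_*$ close to $y_*$, so that $\pi<\mu\le7\pi$ in Lemma 8.1. Put $a=w/2$ and $A=ay$. Choose $\psi$ equal to one on a share of the cube greater than $\pi/\mu$. Let $\Delta=\sum_ju_j\psi_j$ over all leaves, with $h^\beta$ comparable to a large multiple of $w$.

The first prior satisfies $H_0$. By the law of large numbers, the second satisfies $H_1(\pi,(y-1)w)$ with probability $1-o(1)$. For $k>q$, we have $s_k\ge N^{-\gamma_{q+1}}$, while $A=o(N^{-\gamma_{q+1}})$. Equation (8.6) gives $\sup_{k>q}\xi_k\to0$. Hence $\liminf t_N^*/w\ge y-1$.

**Upper bound.** Fix $y>y_*$, put $t=(y-1)w$, and take a small $\epsilon'>0$. Work with $f=\Delta$ and $J=0$. Choose $h^\beta\asymp w$ so that $\|f_0-f\|_\infty\le\epsilon'w$. Put
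$$W=(\tfrac12+2\epsilon')w,\qquad\eta=\epsilon'w.$$
Let $Q$ be the empirical covariate distribution of the third fold. With probability $1-o(1)$, it gives every leaf mass at most $2\kappa/m$. Under the alternative, it also gives each of the two groups mass at least $\pi-\epsilon'$.

Let $\Gamma$ consist of the multiples of $\eta$ within $\delta+2w$ of $\tilde M$. Reject if $E\ne[0,1]^p$, or if $\hat S(v)>1+2\epsilon'$ for every $v\in\Gamma$.

Lemma 5.1 applies because $\beta>p/4$. Put $R=m^{1/(4q)}$. The condition $wN^{\gamma_q}\to\infty$ gives $\tau=o(R)$. When $E=[0,1]^p$ and the pilot is accurate, we may take
$$\Lambda\le C\delta_N/w\le C\tau\sqrt{\log N}=o(R^2).$$
Thus (5.2) eventually holds for any fixed $\epsilon$. Choose $\epsilon$ small relative to $\alpha\epsilon'$. Equations (5.3) and (5.4) then give $|\hat S-S|\le\epsilon'(1+S)$ throughout $\Gamma$, with probability at least $1-\alpha/4$.

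Under $H_0$, an accurate pilot gives $E=[0,1]^p$. Some grid point has $|u|\le1$ everywhere, so the test does not reject.

Under $H_1(\pi,t)$, fix any $v$. There are numbers $y_1,y_2$ such that $u\ge y_1$ on one group, $u\le-y_2$ on the other, and
$$y_1+y_2=2y',\qquad y'=\frac{y-2\epsilon'}{1+4\epsilon'}>y_*.$$
If both are at least one, convexity gives $T_q(y_1)^2+T_q(y_2)^2\ge2T_q(y')^2$. Otherwise the larger is at least $2y'-1$. Convexity and $T_q(y')\ge\sqrt8$ then give
$$T_q(2y'-1)\ge2T_q(y')-1\ge\sqrt2\,T_q(y').$$
In both cases $S(v)\ge2(\pi-\epsilon')T_q(y')^2$. For small $\epsilon'$, this exceeds $(1+3\epsilon')/(1-\epsilon')$, so the test rejects.

Hence $\limsup t_N^*/w\le y-1$. Letting $y\to y_*$ in both parts completes the proof. ■

### 8.7. Proposition 6.5

*Proof.* Use the functions $\psi_j$ of Appendix 8.4, with $h^\beta$ comparable to a large multiple of $t$. Let $\Delta=t\sum_j\sigma_j\psi_j$. The signs $\sigma_j$ are independent and equal $1$ with probability $1.1\pi$. By the law of large numbers, $P_X(\Delta\ge t)\ge\pi$ with prior probability $1-o(1)$.

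The likelihood factorizes over leaves. With $Z=(2D-1)(2Y-1)$, the log likelihood ratio of $\sigma_j=1$ against $\sigma_j=-1$ is
$$\sum_{i\le N}2Z_i\operatorname{artanh}\big(t\psi_j(X_i)\big).$$
Given the signs, each summand is bounded by $3t$, has mean at most $3t^2/m$, and has variance at most $9t^2/m$. We have $Nt^2/m\le Cc^{1/\gamma}/\log N$. For small $c$, Bernstein's inequality and a union bound show that every likelihood ratio is at most $1.1$, with probability $1-o(1)$. On that event, each sign is positive with posterior probability at most $1.21\pi$.

Put $g_j=\int\hat g\,\psi_j\,dx\ge0$. The inequality $\int\hat g\,\Delta\,dx>0$ requires the positive signs to carry more than half of $\sum_jg_j$. By Markov's inequality, this has posterior probability at most $2.42\pi$.

Averaging over the prior shows that some distribution with $P_X(\Delta\ge t)\ge\pi$ has success probability at most $2.42\pi+o(1)\le3\pi$. ■
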